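# Hardness of approaching a second-order critical point of regular composite problems with quadratic data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of locating a second-order critical point of $f(x)+h(c(x))$ when $h$ is an explicitly given polyhedral function and $f$, $c$ are quadratic. We assume that $h(c(x))$ is a sum of maxima of convex quadratics, that $f$ is concave with $\|\nabla^2f\|\le1$, and that the initial optimality gap is at most one. The coefficients of $c$ are written in binary and may be exponentially large. We prove that it is PLS-hard to come within distance $\varepsilon$ of a point that satisfies the KKT condition and the tangent-space second-order condition with tolerance $\varepsilon$. This holds even if $1/\varepsilon$ is polynomially bounded, a KKT point is known, and every KKT point satisfies the regularity conditions under which Yamashita proved second-order convergence of a trust-region method. If $c$ is affine, the same task can be solved in time polynomial in the input length and $1/\varepsilon$.

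**Key words.** nonsmooth optimization; second-order optimality; negative-curvature direction; computational complexity; PLS

## 1 Introduction

Two operations are the usual tools for seeking a second-order critical point: solving a convex subproblem and computing an eigenvector. For a smooth function with a Lipschitz continuous Hessian, an approximate second-order critical point can be found with work polynomial in the inverse tolerance [17].

For the composite problem

$$\text{minimize } F(x)=f(x)+h(c(x)),\quad x\in\mathbb R^n, \tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$, smooth $c:\mathbb R^n\to\mathbb R^m$ and a convex $h$ of known structure, Yamashita [21] gave a trust-region method built from these two operations. It identifies the active functions by a convex subproblem, follows an eigenvector of the projected Hessian of the Lagrangian, and corrects for the curvature of $c$. If the iterates are bounded and the KKT points are regular, the method reaches a second-order critical point at termination or as an accumulation point. No complexity bound is given there. We ask whether some method attains this conclusion, up to a tolerance $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.

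The known upper bounds do not answer this question. Lu et al. [16] obtain a polynomial bound for linear constraints. Cartis, Gould and Toint [3] bound the number of evaluations for composite problems, but do not count the work of minimizing their nonconvex models. The bounds of Davis, Díaz and Drusvyatskiy [4] involve a local Lipschitz constant of the Hessian of the Moreau envelope.

The known lower bounds do not answer it either. The NP-hardness results of [1, 18] concern local minimality, or curvature over a set of feasible directions, rather than an eigenvalue test on a subspace. The CLS- and PLS-hardness results of [6, 12, 14] use exact solutions or exponentially small tolerances. Guan and So give oracle lower bounds for deterministic methods on functions with Lipschitz gradients [9]. They also call for hardness results on getting near approximate second-order points of such functions [8].

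We show that the answer is negative unless every problem in PLS can be solved in polynomial time. The hard instances have a polyhedral $h$ and quadratic $f$ and $c$, so the quadratic model of [21] is exact. The function $F+\frac12\|\cdot\|^2$ is convex, the origin is a KKT point, and all KKT points are regular and have the same active functions. For affine $c$ the task is polynomial. Two restrictions should be noted. Our tolerance is inverse polynomial, not constant. Also, the coefficients of $c$ have polynomial bit length but exponential magnitude, so we do not exclude bounds that are polynomial in that magnitude.

Several ideas come from earlier work. Geometrically decreasing gate weights are standard in PLS reductions [19]. Relative tolerances in local search were studied for congestion games in [20], and our bitwise treatment of the potential is related to the downward self-reducibility of [11]. Repeated doubling of an angle appears in the lifts of Ben-Tal and Nemirovski [2] and of Fawzi, Saunderson and Parrilo [5], and in Nesterov's Chebyshev–Rosenbrock functions [10]. Here we use it to represent a rapidly oscillating cosine by convex quadratics. The representation is accurate in the second derivative, and loses only a constant factor in the weak convexity modulus.

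Our notation follows [7, 21]. Let $L(x,y)=f(x)+c(x)^Ty$. Let the columns of $V(c)$ be a basis of the subspace parallel to the affine hull of $\partial h(c)$, and put

$$T(x)=\{d\in\mathbb R^n \mid V(c(x))^T\nabla c(x)^Td=0\}.$$

**Definition 1.** A point $x$ is $\varepsilon$-critical if some $y\in\partial h(c(x))$ satisfies

$$\|\nabla_xL(x,y)\|\le\varepsilon,\qquad d^T\nabla^2_{xx}L(x,y)d\ge-\varepsilon\|d\|^2,\quad\forall d\in T(x). \tag{2}$$

For $\varepsilon=0$, this is the conclusion of Theorem 21 of [21].

**Definition 2.** A KKT point $x$ with multiplier $y$ is regular if

(i) $h$ is locally linear at $c(x)$, that is, $h(c')=h(c(x))+\max_{y'\in\partial h(c(x))}(c'-c(x))^Ty'$ for $c'$ near $c(x)$;

(ii) $\nabla c(x)V(c(x))$ has full column rank (nondegeneracy);

(iii) $y\in\operatorname{ri}\partial h(c(x))$ (strict complementarity).

Condition (i) always holds for polyhedral $h$. We work with the following class.

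**Assumptions**

(A.I) The functions $f$ and $c_1,\dots,c_m$ are rational polynomials of degree at most two, and $h(c)=\sum_i\max_{a\in A_i}a^Tc$ for explicitly listed finite sets $A_i\subset\mathbb Q^m$.

(A.II) Every piece $a^Tc(x)$, $a\in A_i$, is convex. Furthermore, $-I\preceq\nabla^2f\preceq0$ and $F(0)-\inf F\le1$. □

Under (A.I), we have $d\in T(x)$ exactly when, within each $A_i$, the active pieces have the same derivative along $d$.

## 2 Construction of hard instances

We start from the following generic PLS-complete problem [13]. Boolean circuits compute a map $S$ on binary strings of a fixed length, and a potential $\Phi$ with values in $\{0,\dots,2^K-1\}$. A *solution* is a string $u$ such that

$$\Phi(S(u))\le\Phi(u). \tag{3}$$

In this section, "polynomial" refers to the size of these circuits. We pass from (3) to a Boolean function, then to a sum of cosines, and finally to an instance of (1).

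### 2.1 Local search with relative tolerances

Let $P$ be a weighted sum of products of literals $b_i$ and $1-b_i$, where $b\in\{0,1\}^N$ and no product repeats a variable. Let $W_i$ be the sum of the absolute weights of the products that contain the $i$-th variable.

**Definition 3.** An assignment $b$ is $\mu$-stable if, for every $i$, flipping $b_i$ lowers $P$ by at most $\mu W_i$.

**Lemma 4.** *From (3) one can construct in polynomial time a polynomially bounded integer $p\ge16$ and a function $P$, with at most four literals per product and $0<W_i\le3p$, that has the following property for $\mu=1/(64p^2)$. There are designated variables, each with $W_i\ge1/(4p)$, whose values in every $\mu$-stable assignment form a solution of (3).*

*Proof.* Put $U(u)=2^K$ and $S'(u)=u$ if $u$ is a solution. Otherwise put $U(u)=\Phi(u)$ and $S'(u)=S(u)$. Then for every $u$,

$$U(S'(u))>U(u)\quad\text{or}\quad U(S'(u))=2^K. \tag{4}$$

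Fix a circuit for $U$ with fan-in at most two and output bits $v_0,\dots,v_K$, where $v_0$ is the most significant. A *register* has one variable for each input and each gate of this circuit.

For $0\le k\le K$ and $0\le j\le J$, with $J$ fixed below, introduce a register $R_{kj}$ and a flag variable $\varphi_{kj}$. For a register $R$ with output bits $v_0,\dots,v_K$, define

$$D_k(R)=(\text{number of incorrect gates in }R)+(1-v_k)+\sum_{i<k}\varphi_{i0}(1-v_i).$$

The indicator that a gate is incorrect is a sum of at most four products of at most three literals. Let $p\ge16$ bound $K+1$, the length of a register, and the number of products in each $D_k$.

Next introduce an auxiliary circuit, again of fan-in at most two, that reads the variables $\varphi_{k0}$ and $R_{k0}$. It selects the input part $u^\circ$ of $R_{k0}$ for the largest $k$ with $\varphi_{k0}=1$, and takes $u^\circ=0$ if there is no such $k$. It outputs, on distinct gates, the correct register $R^*$ for the input $S'(u^\circ)$. Number its gates $g=1,\dots,\bar g$ in topological order, and give each gate a variable. Let $I_g$ indicate that gate $g$ is incorrect.

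Set

$$w_{kj}=64^{-k}2^{-j},\qquad\gamma_g=\frac{16^{-g}64^{-K}}{8p},$$

and let $J$ be the least integer with $2^{-J}\le\gamma_{\bar g}/2$. With $\varphi_{k,J+1}=1$ and $R_{k,J+1}=R^*$, define

$$P=\sum_{k,j}w_{kj}\Big[\varphi_{kj}\big(2D_k(R_{kj})-1\big)+\frac{\varphi_{k,j+1}}{8p}\operatorname{dist}(R_{kj},R_{k,j+1})\Big]+\sum_g\gamma_gI_g. \tag{5}$$

Here $\operatorname{dist}$ is the Hamming distance, written with two products per bit. The products in the last sum have total weight at most $64^{-K}/(16p)$. Consider a $\mu$-stable assignment.

*Gates.* Outside $I_g$, the variable of gate $g$ occurs only in later gates, with weight at most $4\gamma_g/15$, and in the distance terms with $j=J$, with weight at most $\gamma_g/8$. Thus its total weight is at most $5\gamma_g$. If $I_g=1$, flipping it gains at least $\gamma_g/2$, which contradicts stability. Hence the auxiliary circuit is evaluated correctly.

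*Flags.* Write $w=w_{kj}$. Outside the term $w\varphi_{kj}(2D_k(R_{kj})-1)$, the products containing $\varphi_{kj}$ have weight at most $w/2$. Indeed, for $j\ge1$ they belong to the distance term with index $j-1$, and for $j=0$ their weight is at most $4w/63+w/(16p)$. The total weight of the flag is therefore at most $3pw$. Since $|2D_k-1|\ge1$ and $3p\mu<1/2$, stability gives

$$\varphi_{kj}=1\iff D_k(R_{kj})=0. \tag{6}$$

*Registers.* A bit of $R_{kj}$ has total weight between $w/(4p)$ and $3pw$. Suppose that $\varphi_{kj}=0$ and $\varphi_{k,j+1}=1$. A flip of this bit then affects only the distance term with index $j$ and, if $j=0$, the auxiliary gates. If the bit differs from the corresponding bit of $R_{k,j+1}$, the flip gains at least $w/(16p)>3pw\mu$. Hence $R_{kj}=R_{k,j+1}$ in this situation. Together with (6), induction on $j=J,\dots,0$ yields

$$D_k(R^*)=0\ \Longrightarrow\ \varphi_{k0}=1. \tag{7}$$

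Let $t$ be the integer with binary digits $\varphi_{00},\dots,\varphi_{K0}$. From (6) we have $U(u^\circ)\ge t$. If $U(S'(u^\circ))>t$, consider the first digit $k$ in which these two numbers differ. Then $D_k(R^*)=0$ and $\varphi_{k0}=0$, contrary to (7). Therefore

$$U(S'(u^\circ))\le t\le U(u^\circ).$$

Now (4) gives $t\ge2^K$, so $\varphi_{00}=1$. By (6), $R_{00}$ is a correct register with $v_0=1$, and its input bits form a solution. We designate these bits. □

### 2.2 Sums of cosines

We now express stability through second derivatives. Each variable receives a length scale comparable to $\sqrt{W_i}$, which turns the relative tolerances into a single absolute tolerance.

**Lemma 5.** *From (3) one can construct in polynomial time a polynomially bounded positive integer $1/\eta$ and a function*

$$G(\xi)=\sum_{j=1}^q\alpha_j\cos(\nu_j^T\xi),\qquad\xi\in\mathbb R^N,$$

*with rational data, $\alpha_j\ne0$, and*

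$$\sum_j|\alpha_j|\le\frac1{12},\qquad\sum_j|\alpha_j|\nu_j\nu_j^T\preceq\frac1{12}I, \tag{8}$$

*such that the following holds. If $\nabla^2G(\xi)\succeq-\eta I$, then a solution of (3) can be computed in polynomial time from any rational point within distance $\eta$ of $\xi$.*

*Proof.* Take $P$ and $\mu$ from Lemma 4, and let $M=\mu^{-3}+1$, which is odd. Write

$$\cos^M\theta=\sum_{k\text{ odd}}a_k\cos k\theta,\qquad\cos^{M+1}\theta=a'_0+\sum_{k\ge2}a'_k\cos k\theta.$$

In each expansion the coefficients are nonnegative rationals with sum one. The central binomial coefficient gives $a_0'\ge1/(M+2)$. Define

$$\Lambda=\Big(\sum_k\frac{a_k}{k^2}\Big)^{-1}\ge1,\qquad s(\theta)=\Lambda\sum_k\frac{a_k}{k^2}\cos k\theta,\qquad\psi(\theta)=-\sum_{k\ge2}\frac{a'_k}{k^2}\cos k\theta.$$

Then $s''=-\Lambda\cos^M\theta$, $\psi''=\cos^{M+1}\theta-a'_0$, and $|s|\le1$. The function $s$ is even and satisfies $s(\theta+\pi)=-s(\theta)$. It is concave on $[0,\pi/2]$, with $s(0)=1$ and $s(\pi/2)=0$. Thus

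$$|s(\theta)-\operatorname{sign}\cos\theta|\le\operatorname{dist}(\theta,\pi\mathbb Z). \tag{9}$$

Let $\hat P(s_1,\dots,s_N)$ be obtained from $P$ by substituting $b_i=(1+s_i)/2$. It is multilinear, and $|\partial_i\hat P|\le W_i/2$ on $[-1,1]^N$. Put

$$\hat G(\theta)=\Lambda^{-1}\hat P(s(\theta_1),\dots,s(\theta_N))+\frac\mu4\sum_iW_i\psi(\theta_i).$$

Suppose that

$$\partial^2\hat G/\partial\theta_i^2\ge-\mu a_0'W_i/8,\qquad i=1,\dots,N. \tag{10}$$

By multilinearity, this is equivalent to

$$\cos^M\theta_i\,\Big(\frac\mu4W_i\cos\theta_i-\partial_i\hat P\Big)\ge\frac{\mu a'_0W_i}8. \tag{11}$$

The factor in parentheses has absolute value at most $W_i$, so $|\cos\theta_i|^M\ge\mu a_0'/8\ge\mu^4/16$. We have $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, and $e^{-1/(32\mu)}<\mu^4/16$ because $\mu\le2^{-14}$. It follows that

$$\operatorname{dist}(\theta_i,\pi\mathbb Z)\le\mu/4. \tag{12}$$

Let $\hat s_i=\operatorname{sign}\cos\theta_i$. Since $M$ is odd, (11) also gives $\hat s_i\partial_i\hat P\le\mu W_i/4$ at the point $(s(\theta_1),\dots,s(\theta_N))$. Each product has at most three other literals. By (9) and (12), replacing that point by $\hat s$ therefore changes $\partial_i\hat P$ by at most $3\mu W_i/16$. Flipping $\hat s_i$ thus lowers $P$ by $2\hat s_i\partial_i\hat P(\hat s)\le\mu W_i$. Hence $\hat s$ represents a $\mu$-stable assignment.

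Choose powers of two $r_i$ with $W_i\le r_i^2<4W_i$, and substitute $\theta_i=\xi_i/r_i$. Let $G$ be $\hat G/B$ without its constant term, where $B=96pNM^2$.

A product of weight $w$ on a set $C$ of variables expands into polynomially many terms $\cos(k^T\theta)$. Their coefficients have total absolute value at most $|w|$. Each $k$ is supported on $C$ and has $|k_i|\le M$, so

$$\Big(\sum_{i\in C}\frac{k_id_i}{r_i}\Big)^2\le4M^2\sum_{i\in C}\frac{d_i^2}{r_i^2}.$$

Summing over the products and including the terms $\psi(\theta_i)$, we obtain

$$B\sum_j|\alpha_j|\nu_j\nu_j^T\preceq\big(4M^2+(M+1)^2\big)I,\qquad B\sum_j|\alpha_j|\le2\sum_iW_i\le6pN.$$

This proves (8).

Finally, put $\eta=\mu/(32B(M+2))$. Then $\nabla^2G(\xi)\succeq-\eta I$ implies (10). A designated variable has $r_i\ge1/(2\sqrt p)$, so an error $\eta$ in $\xi_i$ changes $\theta_i$ by less than $1/4$. By (12), we recover $\hat s_i$ from the parity of the nearest multiple of $\pi$. Lemma 4 completes the proof. □

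### 2.3 Representation of a cosine by convex quadratics

The frequencies $\nu_j$ may be exponentially large. We therefore need a short representation of $\cos t$ on an exponentially long interval.

Given $\tau\ge1$, let $\ell\ge2$ be the least integer such that

$$\delta:=\tau^22^{-\ell}\le\frac{\eta}{16\ell}, \tag{13}$$

and put $\beta=4(1+1/\ell)$. We identify $\mathbb C$ with $\mathbb R^2$. Let $\Pi$ consist of the points of the grid $(8\ell)^{-1}(\mathbb Z+\mathrm i\mathbb Z)$ that lie in the closed unit disc. A grid square has diameter less than $1/(4\ell)$, so $\operatorname{co}\Pi$ contains the disc of radius $1-1/(4\ell)$.

For $t\in\mathbb R$ and $z=(z_1,\dots,z_\ell)\in\mathbb C^\ell$, put $z_0=1+\mathrm it2^{-\ell}$ and

$$\Psi_\pm(t,z)=\sum_{k=0}^{\ell-1}\beta^{\ell-k}\max_{\omega\in\Pi}\Big\{|z_k|^2-1+\operatorname{Re}\big(\bar\omega(z_k^2-z_{k+1})\big)\Big\}\pm\operatorname{Re}z_\ell. \tag{14}$$

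The quadratic form $|z_k|^2+\operatorname{Re}(\bar\omega z_k^2)$ has eigenvalues $1\pm|\omega|\ge0$. Thus every piece in (14) is a convex quadratic in $(t,z)$.

Define $z(t)$ by $z_k(t)=(1+\mathrm it2^{-\ell})^{2^k}$. For real $|t|\le\tau$, we have

$$\max\{|z_k(t)|,|z_k'(t)|,|z''_k(t)|\}\le e^{\delta/2}\le1+\frac1{4\ell}. \tag{15}$$

The next lemma shows that $z(t)$ is a sharp minimizer of $\Psi_\pm(t,\cdot)$.

**Lemma 6.** *Let $|t|\le\tau$. Then $\partial_z\Psi_\pm(t,z(t))$ contains the ball of radius $1/(2\ell)$ about the origin. For each subgradient in this ball, the multipliers $\omega_0,\dots,\omega_{\ell-1}$ of the maxima in (14) are unique and lie in the interior of $\operatorname{co}\Pi$. At any $z\ne z(t)$, every subgradient with respect to $z$ has norm at least $1/(2\ell)$.*

*Proof.* All pieces are active at $z(t)$. The multipliers $\omega_k\in\operatorname{co}\Pi$ produce the subgradient $(g_1,\dots,g_\ell)$ if and only if

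$$\omega_{\ell-1}=\frac{\pm1-g_\ell}\beta,\qquad\omega_{k-1}=\frac2\beta(z_k+\omega_k\bar z_k)-\frac{g_k}{\beta^{\ell-k+1}},\quad1\le k<\ell. \tag{16}$$

Let $\|g\|\le1/(2\ell)$, and define the $\omega_k$ by (16). Then $|\omega_{\ell-1}|\le1/2$. If $|\omega_k|\le1$, then (15) and $\ell\ge2$ give

$$|\omega_{k-1}|\le\frac{4\ell+1}{4\ell+4}+\frac1{8\ell}\le1-\frac3{8\ell}.$$

The first two assertions follow by induction.

Now let $g'$ be a subgradient at $z\ne z(t)$. Monotonicity gives $\langle g'-g,z-z(t)\rangle\ge0$ for all $\|g\|\le1/(2\ell)$. Hence $\|g'\|\ge1/(2\ell)$. □

Since $\beta$ exceeds $4$ only by the factor $1+1/\ell$, the convex term added to the cosine stays bounded independently of $\ell$.

**Lemma 7.** *Let $\lambda=4^{-\ell}\sum_{k=0}^{\ell-1}\beta^{\ell-k}2^k$. Then $0<\lambda<6$, and*

$$\Psi_\pm(t,z(t))=\lambda t^2\pm\cos t+e_\pm(t), \tag{17}$$

*where $|e_\pm|,|e_\pm'|,|e_\pm''|\le\eta$ for $|t|\le\tau-1$.*

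*Proof.* We have $\lambda\le2(1+1/\ell)^\ell<6$. The left-hand side of (17) is the polynomial

$$\sum_{k=0}^{\ell-1}\beta^{\ell-k}\big((1+t^24^{-\ell})^{2^k}-1\big)\pm\frac12\Big((1+\mathrm it2^{-\ell})^{2^\ell}+(1-\mathrm it2^{-\ell})^{2^\ell}\Big),$$

so $e_\pm$ extends to an entire function. Let $t$ be complex, with $|t|\le\tau$ and $|\operatorname{Im}t|\le1$.

We use $|(1+u)^r-1-ru|\le(r|u|)^2$, valid for positive integers $r$ with $r|u|\le1$, together with $\beta^{\ell-k}4^k\le3\cdot4^\ell$. They show that the first sum differs from $\lambda t^2$ by at most $3\ell\delta^2$.

Next, $2^\ell\log(1\pm\mathrm it2^{-\ell})$ differs from $\pm\mathrm it$ by at most $\delta$. The last term therefore differs from $\pm\cos t$ by at most $2e\delta<6\delta$.

Thus $|e_\pm(t)|\le7\delta$. For real $|t|\le\tau-1$, Cauchy's estimates on unit circles bound the first two derivatives by $14\delta\le\eta$. □

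### 2.4 The composite problem

Take $G$ and $\eta$ from Lemma 5, and set

$$\rho=16/\eta,\qquad\tau=1+\rho\max_j\|\nu_j\|_1.$$

Let $\ell$ be given by (13), and let $\sigma$ be the largest power of two such that

$$6\ell\rho\sigma<\min_j|\alpha_j|,\qquad4\ell\sigma\sum_j(1+\|\nu_j\|^2)\le1. \tag{18}$$

The variables are $x=(\xi,\zeta)$, where $\zeta=(\zeta_{jk})\in\mathbb C^{q\ell}$. Write $z_{j0}=1+\mathrm i2^{-\ell}\nu_j^T\xi$, and $z_{jk}=1+\zeta_{jk}/\sigma$ for $1\le k\le\ell$. Define

$$
\begin{aligned}
f(x)&=-\lambda\sum_j|\alpha_j|(\nu_j^T\xi)^2,\\
H(x)&=\frac\eta8\|\xi\|^2+\sum_j|\alpha_j|\,\Psi_{\operatorname{sign}\alpha_j}(\nu_j^T\xi,z_j),\\
F(x)&=f(x)+H(x)+\max\{0,\|x\|^2-\rho^2\}.
\end{aligned} \tag{19}
$$

This has the form (1), with the components of $c$ divided into the following blocks.

- For each $j$ and $0\le k<\ell$, a block consists of the three real components of $|\alpha_j|\beta^{\ell-k}(|z_{jk}|^2-1,\ z_{jk}^2-z_{j,k+1})$. Its set $A_i$ is $\{(1,\omega)\mid\omega\in\Pi\}$.
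- One block is $\frac\eta8\|\xi\|^2+\sum_j\alpha_j\operatorname{Re}z_{j\ell}$, with $A_i=\{1\}$.
- One block is $\|x\|^2-\rho^2$, with $A_i=\{0,1\}$. We denote its multiplier by $y_0$.

Each $A_i$ is extended by zeros outside its block. The integer $\ell$ is polynomially bounded, and all data are rational of polynomial bit length. Thus (A.I) holds, and the instance is computable in polynomial time.

Let $X(\xi)=(\xi,\zeta(\xi))$, where $\zeta_{jk}(\xi)=\sigma(z_k(\nu_j^T\xi)-1)$. For $\|\xi\|\le\rho$ and $\|u\|=1$, (15) and (18) give

$$\|\zeta'(\xi)u\|\le\frac12,\qquad\|\zeta''(\xi)[u,u]\|\le\frac12,\qquad\|\zeta(\xi)\|\le\frac12\|\xi\|. \tag{20}$$

By Lemma 7,

$$\bar F(\xi):=(f+H)(X(\xi))=G(\xi)+\frac\eta8\|\xi\|^2+E(\xi), \tag{21}$$

where $E(\xi)=\sum_j|\alpha_j|e_{\operatorname{sign}\alpha_j}(\nu_j^T\xi)$. On $\|\xi\|\le\rho$, (8) and the Cauchy–Schwarz inequality give

$$|G|,\ \|\nabla G\|\le\frac1{12},\qquad|E|,\ \|\nabla E\|,\ \|\nabla^2E\|\le\frac\eta{12}. \tag{22}$$

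**Lemma 8.** *The origin is a KKT point, and $F$ is coercive. If $\|x\|>\rho$ and $y\in\partial h(c(x))$, then $\|\nabla_xL(x,y)\|\ge\|x\|$.*

*Proof.* For $t=0$ and $g=0$, the multipliers in (16) are real. The corresponding derivative of (14) with respect to $t$ is then zero. Thus $0\in\partial H(0)$, and the origin is a KKT point.

Convexity gives $H\ge H(0)$. From (8) and $\lambda<6$ we have $-I\preceq\nabla^2f\preceq0$. Hence $F(x)\ge\frac12\|x\|^2+H(0)-\rho^2$.

For $\|x\|>\rho$, we have $\nabla_xL=\nabla f(x)+g+2x$ with $g\in\partial H(x)$. Since $g^Tx\ge0$, it follows that $x^T\nabla_xL\ge\|x\|^2$. □

**Lemma 9.** *Let $x=(\xi,\zeta)$, $y\in\partial h(c(x))$ and $v=\nabla_xL(x,y)$, with $\|v\|\le1$. Then $x=X(\xi)$, $\|x\|<\rho$, and conditions (i)–(iii) of Definition 2 hold at $(x,y)$. Furthermore, $T(x)$ is the range of $X'(\xi)$, and for $d=X'(\xi)u$,*

$$u^T\nabla^2\bar F(\xi)u=d^T\nabla_{xx}^2L(x,y)d+v^TX''(\xi)[u,u]. \tag{23}$$

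*Proof.* Lemma 8 gives $\|x\|\le\rho$. The part of $v$ belonging to $\zeta_j$ is $|\alpha_j|g_j/\sigma+2y_0\zeta_j$, where $g_j\in\partial_z\Psi_{\operatorname{sign}\alpha_j}(\nu_j^T\xi,z_j)$ and $0\le y_0\le1$. By (18),

$$\|g_j\|\le\frac{\sigma(1+2\rho)}{|\alpha_j|}<\frac1{2\ell}.$$

Lemma 6 now shows that $x=X(\xi)$, and that all the multipliers $\omega$ contained in $y$ are interior to $\operatorname{co}\Pi$.

The components $z_{jk}^2-z_{j,k+1}$ vanish on the range of $X$. Therefore, with $y$ fixed,

$$L(X(\xi'),y)=\bar F(\xi')+y_0(\|X(\xi')\|^2-\rho^2)\quad\text{for all }\xi'. \tag{24}$$

Suppose that $\|x\|=\rho$. Then $\|\xi\|\ge\rho/2$ by (20). For $u=\xi/\|\xi\|$ and $d=X'(\xi)u$, (20) also gives $\|d\|\le3/2$ and $x^Td>0$. Differentiating (24) and using (22), we obtain

$$\frac32\ge v^Td\ge u^T\nabla\bar F(\xi)\ge\frac{\eta\rho}8-\frac16=\frac{11}6,$$

a contradiction. Hence $\|x\|<\rho$ and $y_0=0$.

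Consequently, $\partial h(c(x))$ is a product of singletons and copies of $\operatorname{co}\Pi$, and $y$ is in its relative interior. We may take $V(c(x))$ to select the components proportional to $z_{jk}^2-z_{j,k+1}$. Their Jacobian with respect to $\zeta$ is block triangular, with invertible diagonal blocks. This proves nondegeneracy and the description of $T(x)$. Differentiating (24) twice gives (23). □

## 3 Hardness

We now combine the preceding lemmas.

**Theorem 10.** *From an instance of (3) one can construct in polynomial time a problem (1) satisfying (A.I) and (A.II), and a polynomially bounded integer $1/\varepsilon$, with the following properties.*

*(i) $F$ is coercive, the origin is a KKT point, and every KKT point is regular.*

*(ii) There exists a $0$-critical point.*

*(iii) A solution of (3) can be computed in polynomial time from any rational point within distance $\varepsilon$ of an $\varepsilon$-critical point.*

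*Thus finding such a rational point is PLS-hard, with the coefficients given in binary and $1/\varepsilon$ given in unary.*

*Proof.* Take (19) and $\varepsilon=\eta/4$. Property (i) follows from Lemmas 8 and 9.

A global minimizer $x^*$ exists and is a KKT point. By Lemma 9, $x^*=X(\xi^*)$ and $\|x^*\|<\rho$. Thus $\xi^*$ is a local minimizer of $\bar F$, and (23) with $v=0$ proves (ii).

From (21) and (22), we have $F(x^*)\ge-1/6$ and $F(0)\le1/6$. The convexity of the pieces and the bounds on $\nabla^2f$ were established above, so (A.II) holds.

Finally, let $x=(\xi,\zeta)$ be $\varepsilon$-critical. For a unit vector $u$, Lemma 9, (2) and (20) give

$$u^T\nabla^2\bar F(\xi)u\ge-\frac54\varepsilon-\frac12\varepsilon\ge-\frac\eta2.$$

From (21) and (22),

$$\nabla^2G(\xi)\succeq-\Big(\frac\eta2+\frac\eta4+\frac\eta{12}\Big)I\succeq-\eta I.$$

Lemma 5 proves (iii). □

*Remark 11.* Algorithm NSTR of [21] never increases $F$, so its iterates are bounded on these instances. With $D_k=I$, all the hypotheses of Theorems 20 and 21 of [21] are satisfied. Unless PLS is solvable in polynomial time, no modification of that algorithm can guarantee their conclusion, even in the approximate sense of (iii), in time polynomial in the input length and $1/\varepsilon$. Identification of the active functions is not the obstacle, since Lemma 9 shows that they are the same at all approximate KKT points.

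*Remark 12.* For any fixed $\gamma>0$, the theorem remains true with the tolerance $n^{-\gamma}$. It suffices to append polynomially many variables $x'$ and the one-piece block $\|x'\|^2$.

The result carries over to constrained problems, an extension suggested in [21]. For a problem with smooth inequality constraints, call a feasible point $\varepsilon$-critical if (2) holds for some nonnegative multipliers supported on the active constraints. Here $T$ is the common null space of the active gradients.

**Corollary 13.** *Consider the minimization of a concave quadratic, with Hessian norm at most one, under convex quadratic inequalities with coefficients given in binary. It is PLS-hard to come within distance $\varepsilon'$ of an $\varepsilon'$-critical point, with $1/\varepsilon'$ given in unary.*

*Proof.* Take the instance of Theorem 10, and write $q_a=a^Tc$ for its pieces. Let $C\ge1$ be a rational upper bound, of polynomial bit length, on

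$$\sum_i\sum_{a\in A_i}\big(\|\nabla q_a(0)\|+\|\nabla^2q_a\|\big).$$

Put $\Gamma=C(1+\rho)$ and $\varepsilon'=\varepsilon/3$, and consider

$$\text{minimize } f(x)+\Gamma\sum_it_i\quad\text{subject to } q_a(x)\le\Gamma t_i,\quad a\in A_i.$$

Let $(x,t)$ be $\varepsilon'$-critical. The derivative with respect to $t_i$ shows that the multipliers of block $i$ have a sum within $\varepsilon'/\Gamma$ of one. Normalizing these sums to one gives some $y\in\partial h(c(x))$. This changes the Hessian of the Lagrangian by at most $\varepsilon'$, and we have

$$\|\nabla_xL(x,y)\|\le\varepsilon'\Big(1+\frac{1+\|x\|}{1+\rho}\Big).$$

Lemma 8 then forces $\|x\|\le\rho$, so $\|\nabla_xL(x,y)\|\le2\varepsilon'$.

For $d\in T(x)$, put $d_i'=\nabla q_a(x)^Td/\Gamma$, where $a$ is any active element of $A_i$. Then $(d,d')$ is orthogonal to all active constraint gradients, and $\|d'\|\le\|d\|$. Hence $d^T\nabla^2_{xx}L(x,y)d\ge-3\varepsilon'\|d\|^2$. Thus $x$ is $\varepsilon$-critical for (19), and Theorem 10 (iii) applies. A $0$-critical point of the constrained problem exists, since the one in Theorem 10 (ii) lifts to it. □

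In this constrained formulation, the gradients of the active constraints are not linearly independent. Nondegeneracy is asserted only for the composite formulation.

## 4 Affine inner functions

Theorem 10 needs the curvature of $c$. To show this, we adapt the approach of Lu et al. [16], which follows negative curvature until a further constraint becomes active. We claim no novelty for the method.

**Theorem 14.** *Let (A.I) and (A.II) hold, and let $c$ be affine. For every positive integer $1/\varepsilon$, an $\varepsilon$-critical point can be computed in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Put $r=\varepsilon/(2n+2)$ and $\Delta=\varepsilon r^2/8$. We work in rounds, starting at the origin.

At $x$, minimize $\frac12\|d\|^2+\nabla f(x)^Td+h(c(x+d))$. This is a rational convex quadratic program, so a solution $d$ and a multiplier $y$ can be found exactly in polynomial time [15]. For $x'=x+d$, we have

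$$F(x')\le F(x)-\frac12\|d\|^2,\qquad y\in\partial h(c(x')),\qquad\|\nabla_xL(x',y)\|\le2\|d\|.$$

If $\|d\|>\varepsilon/4$, the decrease is at least $\Delta$, and we end the round.

Otherwise we keep $y$ fixed and repeat the following move as long as the curvature condition in (2) fails at $x'$. Choose a rational $u\in T(x')$ such that

$$u^T\nabla^2f\,u<-\varepsilon\|u\|^2,\qquad r/2\le\|u\|\le r,\qquad\nabla_xL(x',y)^Tu\le0.$$

Replace $x'$ by $x'+tu$, where $t\in(0,1]$ is the largest value for which all currently active pieces remain active. Then $y$ remains in $\partial h(c(x'))$, and $F$ decreases by at least $\varepsilon t^2\|u\|^2/2$.

If $t=1$, the decrease is at least $\Delta$, and we end the round. If $t<1$, a piece with a larger slope along $u$ has become active, so $\dim T(x')$ falls. This can happen at most $n$ times in a round. If the curvature condition is met, then $\|\nabla_xL(x',y)\|\le\varepsilon/2+nr\le\varepsilon$, and we stop.

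Between rounds, we move the point to a grid that is fine enough for $F$ to increase by at most $\Delta/2$. By (A.II), there are at most $2/\Delta$ completed rounds. Each moves the point by $O(1)$, so a grid of polynomial bit length suffices.

Within a round, each $u$ can be computed, up to sign, from the active set by symmetric Gaussian elimination. The step lengths solve a triangular linear system whose coefficients have polynomial bit length. Thus all numbers have polynomial size. □

## 5 Conclusion

We examined whether the second-order convergence theorem of [21] has a polynomial-time counterpart. Under (A.I) and (A.II), it has one when $c$ is affine. When $c$ is quadratic, the task is PLS-hard at an inverse polynomial tolerance. This is so although the structure of $h$ is fully known, the quadratic model is exact, and all three regularity conditions hold at every KKT point.

Two questions remain open. One is whether hardness persists at a constant tolerance for this explicit class. The other is whether it persists when the coefficients of $c$ and the Lipschitz constant of $h$ are polynomially bounded in magnitude.
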